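\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{A Simple Repair of the Strategy-Proof and Non-Wasteful\\ Multi-Unit Auction via Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawasaki et al.\ (2020) claimed that identical units can be sold to unit-demand buyers in a social network by a mechanism that is strategy-proof, individually rational, non-deficit and non-wasteful, and that dominates two na\"{i}ve mechanisms in social surplus and revenue. Their mechanism is now known to be manipulable, so their theorem cannot be proved as printed. We prove that a mechanism with all these properties does exist, for every network and every number of units. It keeps their price formula, but visits the buyers in ascending order of bid instead of distance from the seller. Strategy-proofness then follows from two short counting lemmas. The mechanism also satisfies their bounded efficiency and, with two or more units, can make forwarding the information strictly profitable.
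\end{abstract}

\section{Introduction}

A seller who knows only a few buyers can reach more if those buyers pass on the news of her auction. \citet{li2017} made this a problem of mechanism design. A buyer who informs others creates her own competitors, so a \emph{strategy-proof} mechanism must make it optimal both to bid truthfully and to inform everyone she can. They solved the problem for one unit. \citet{zhao2018} proposed an extension to $k$ units and unit-demand buyers, which \citet{takanashi2019} showed to be manipulable.

\citet{kawasaki2020} then introduced the \emph{distance-based mechanism}. Their main result says that it is feasible, individually rational and non-deficit (their Theorem~1), non-wasteful (Theorem~2), and strategy-proof (Theorem~3). Giving the units away to the nearest buyers also has these properties, so the result draws its strength from the guarantees that accompany it. The mechanism dominates two na\"{i}ve ones in surplus and revenue. It satisfies \emph{bounded efficiency}, a condition on how many buyers may outbid a winner. For $k\ge2$, hiding the information is not a dominant strategy.

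Their Theorem~3 is false. \citet{liu2022} and \citet{guo2022} gave a counterexample with four units, and \citet{guo2025} covered every $k\ge3$. Appendix~\ref{app:distance} shows that it fails for every $k\ge2$, and that no change of payments can save it. Any correct version must therefore change the allocation.

Three replacements are closest to this work. LDM \citep{liu2022} solves constrained optimization problems layer by layer. It is analyzed first on trees and then on graphs, and it needs a prior bound on a parameter of the network. MUDAN \citep{fang2023} explores the network while maintaining potential winners, exhausted buyers and priority scores. It does not satisfy bounded efficiency. DNA-MU-R \citep{guo2025} is easy to state, but its surplus can be below that of both na\"{i}ve mechanisms. Appendix~\ref{app:others} verifies the last two statements. To our knowledge, no mechanism has been proved to have all the guarantees listed above.

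We give such a mechanism, with a short proof. It visits the buyers from the lowest bid to the highest, and serves buyer $i$ if
\[
\#\{\text{winners so far}\}+\#\{\text{higher bidders who can be reached without } i\}<k .
\]
Winners pay their critical bids. The proof of strategy-proofness compares this count in two runs. It treats false bids and hidden followers together, works directly on arbitrary digraphs, and uses no distances, layers, exploration procedure or external theorem. Sections~\ref{sec:eff}--\ref{sec:inc} derive the accompanying guarantees from the same inequality.

Several ingredients are borrowed. Comparing a buyer only with those who can be reached without her goes back to \citet{li2017}, and the test above is that of \citet{kawasaki2020}, applied in a different order. The step from monotonicity to strategy-proofness is the argument of \citet{myerson1981}. Its network form, which we reprove, is due to \citet[Theorem~4.4]{guo2025}, building on \citet{li2020}. The ascending scan is in the spirit of the clinching auction of \citet{ausubel2004}; \citet{xiao2022} used clinching, with distance priorities, for networked buyers with budgets. Our contribution is the change of order and the counting argument it allows.

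\section{Preliminaries}

We use the model of \citet{kawasaki2020}. A seller $s$ has $k\ge1$ identical units, and $N$ is a finite set of buyers. Buyer $i$ privately knows her value $v_i\ge0$ for one unit and her set $r_i\subseteq N\setminus\{i\}$ of \emph{followers}. She reports a bid $v'_i\ge0$ and a subset $r'_i\subseteq r_i$. The seller's followers $r_s\subseteq N$ are the \emph{direct buyers}. The reports define a digraph with edges from $s$ to $r_s$ and from each $i$ to $r'_i$. Buyers reachable from $s$ are \emph{connected}, and $\hat N$ is the set of these buyers. Whether $i$ is connected does not depend on her own report.

A mechanism maps reports to a set of winners and a payment for each buyer. A buyer's utility is $v_i$ if she wins and $0$ otherwise, less her payment.

\begin{definition}
A mechanism is
\begin{itemize}
\item \emph{feasible} if there are always at most $k$ winners, all connected;
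\item \emph{strategy-proof} if reporting $(v_i,r_i)$ maximizes the utility of $i$, whatever the others report;
\item \emph{individually rational} if that report always gives her non-negative utility;
\item \emph{non-deficit} if the revenue, i.e., the sum of the payments, is never negative;
\item \emph{non-wasteful} if there are always at least $\min\{k,|\hat N|\}$ winners.
\end{itemize}
\end{definition}

Let $v^*(S,m)$ be the $m$-th highest bid in a set $S$, or $0$ if $|S|<m$. For $i\in\hat N$, let $\hat N_{-i}$ be the set of buyers reachable from $s$ by a path that avoids $i$. The connected buyers outside $\hat N_{-i}\cup\{i\}$ are the \emph{descendants} of $i$. We need two facts about these sets.
\begin{itemize}
\item[(P1)] The set $\hat N_{-i}$ does not depend on the report of $i$, and enlarging $r'_i$ can only enlarge each $\hat N_{-j}$.
\item[(P2)] If $j$ is a descendant of $i$, then $\hat N_{-i}\cup\{i\}\subseteq\hat N_{-j}$.
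\end{itemize}
The first is immediate. For the second, a path from $s$ can meet $j$ only after it has met $i$. So a path that avoids $i$, or stops on first reaching $i$, avoids $j$.

\subsection{Two Na\"{i}ve Mechanisms for Comparison}

\emph{ND-VCG} sells to the $\min\{k,|r_s|\}$ highest direct bidders at the price $v^*(r_s,k+1)$. \emph{FCFS-F} gives free units to the $\min\{k,|\hat N|\}$ buyers nearest to $s$. Both break ties in a fixed order. In neither does a buyer's outcome depend on whom she informs.

The \emph{social surplus} is the total value of the winners, with bids taken as true values. One mechanism \emph{dominates} another in surplus, or in revenue, if it achieves at least as much on every input.

\section{Bid-Ordered Mechanism}

Rank all of $N$ by bid, breaking ties in a fixed order. The words \emph{above}, \emph{below}, \emph{highest} and \emph{lowest} refer to this strict ranking.

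\begin{definition}\label{def:mech}
The \emph{bid-ordered mechanism} visits the connected buyers from lowest to highest. Let $w(i)$ be the number of winners below $i$, and let $h(i)$ be the number of members of $\hat N_{-i}$ above $i$. A connected buyer $i$ wins if and only if
\begin{equation}\label{eq:rule}
w(i)+h(i)<k .
\end{equation}
A winner $i$ pays her \emph{critical bid}
\[
\pi_i(r'_i)=\inf\{b\ge0 : i\text{ wins by reporting }(b,r'_i)\},
\]
where the other reports are held fixed and $\inf\emptyset=\infty$. All other buyers receive nothing and pay nothing.
\end{definition}

\begin{example}\label{ex:main}
Let $k=2$, let buyer $i_m$ have value $m$ for $m=1,\dots,4$, and let the network consist of the paths $s\to i_1\to i_4$ and $s\to i_3\to i_2$. Truthful reports give the following run.
\[
\begin{array}{c|cccc}
i & i_1 & i_2 & i_3 & i_4\\ \hline
\hat N_{-i} & \{i_2,i_3\} & \{i_1,i_3,i_4\} & \{i_1,i_4\} & \{i_1,i_2,i_3\}\\
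w(i)+h(i) & 0+2 & 0+2 & 0+1 & 1+0\\
\text{outcome} & \text{loses} & \text{loses} & \text{wins, pays }1 & \text{wins, pays }2
\end{array}
\]
For $k>2$, add $k-2$ direct buyers with value $5$ and no followers. This adds $k-2$ to both sides of \eqref{eq:rule} for the original four buyers, so their outcomes are unchanged. The added buyers take the remaining units.
\end{example}

The distance-based mechanism visits the buyers in ascending order of distance from $s$. It serves $i$ if fewer than $k$ members of $\hat N_{-i}$ have already won or bid more than she does. These two groups can overlap, so a buyer's outcome depends on \emph{which} buyers have already won, and hiding followers can change that to her advantage. In the order of bids the groups are disjoint, and only the \emph{number} of earlier winners matters. Appendix~\ref{app:price} shows that the critical bid is still given by the original price formula; the proofs below do not need this.

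\subsection{Properties of Bid-Ordered Mechanism}

The next three theorems hold for every $k\ge1$ and every network, with ties among bids allowed.

\begin{theorem}\label{thm:basic}
The bid-ordered mechanism is feasible, individually rational and non-deficit.
\end{theorem}

\begin{proof}
Only connected buyers win, and by \eqref{eq:rule} the highest winner has fewer than $k$ winners below her. A winner's payment lies between $0$ and her bid, and nobody else pays.
\end{proof}

\begin{theorem}\label{thm:nw}
The bid-ordered mechanism is non-wasteful.
\end{theorem}

\begin{proof}
If some connected buyer loses, let $i$ be the highest one. All connected buyers above $i$ win, so there are at least $w(i)+h(i)\ge k$ winners.
\end{proof}

\begin{theorem}\label{thm:sp}
The bid-ordered mechanism is strategy-proof.
\end{theorem}

\begin{proof}
Fix the reports of all buyers but $i$. Lemma~\ref{lem:mono} below says that a winner keeps winning if she raises her bid or informs more followers. Hence $\pi_i(r_i)\le\pi_i(r'_i)$ for all $r'_i\subseteq r_i$. Also, when $i$ reports $r_i$, she wins with every bid greater than $\pi_i(r_i)$ and loses with every smaller bid. Truth-telling therefore gives her $\max\{0,v_i-\pi_i(r_i)\}$. Any report $(v'_i,r'_i)$ gives her either $0$ or $v_i-\pi_i(r'_i)$, which is no more.
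\end{proof}

\begin{lemma}\label{lem:desc}
If a descendant of $i$ is below $i$ and wins, then $i$ wins.
\end{lemma}

\begin{proof}
Let $j$ be the highest such descendant, and let $m$ be the number of winners strictly between $j$ and $i$. Then $w(i)=w(j)+1+m$. By the choice of $j$, these $m$ winners lie in $\hat N_{-i}$. By (P2), $h(j)$ counts them, as well as $i$ and everyone counted by $h(i)$. So $h(j)\ge m+1+h(i)$, and $w(i)+h(i)\le w(j)+h(j)<k$.
\end{proof}

\begin{lemma}\label{lem:mono}
Fix the reports of all buyers but $i$. If $i$ wins by reporting $(b',r')$, then she wins by reporting any $(b,r)$ with $b\ge b'$ and $r\supseteq r'$.
\end{lemma}

\begin{proof}
Call the two runs \emph{old} and \emph{new}, with counts $w',h'$ and $w,h$ respectively. Buyer $i$ is connected in both, and $\hat N_{-i}$ is the same in both. Let $L$ be the set of buyers below $i$ in the old run. It is the bottom segment of both rankings, in the same order. Suppose that $i$ loses in the new run. By Lemma~\ref{lem:desc},
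\begin{equation}\label{eq:outside}
\text{in the new run, every winner below $i$ lies in $\hat N_{-i}$.}
\end{equation}

Go up through $L$, counting winners in both runs. The new count never overtakes the old one. Indeed, it could first do so only at a buyer $j$ who has $w(j)=w'(j)$ and wins in the new run alone. By \eqref{eq:outside}, $j$ is connected in the old run too, and $h'(j)\le h(j)$ by (P1). But then $w'(j)+h'(j)\le w(j)+h(j)<k$, so $j$ also wins in the old run.

Thus at most $w'(i)$ of the buyers counted by $w(i)+h(i)$ lie in $L$. By \eqref{eq:outside}, the others lie in $\hat N_{-i}\setminus L$, which has $h'(i)$ members. Hence $w(i)+h(i)\le w'(i)+h'(i)<k$, contradicting the assumption that $i$ loses.
\end{proof}

\section{Efficiency Analysis}\label{sec:eff}

We now recover the three efficiency guarantees stated by \citet{kawasaki2020}.

\subsection{Bounded Efficiency}

A mechanism satisfies \emph{bounded efficiency} if each winner $i$ is strictly outbid by fewer than $k$ members of $\hat N_{-i}$.

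\begin{proposition}\label{prop:bounded}
The bid-ordered mechanism satisfies bounded efficiency.
\end{proposition}

\begin{proof}
Every winner has $h(i)<k$ by \eqref{eq:rule}.
\end{proof}

\subsection{Social Surplus Domination}

\begin{proposition}
The bid-ordered mechanism dominates ND-VCG and FCFS-F in social surplus, and neither of them dominates it.
\end{proposition}

\begin{proof}
If $|\hat N|\le k$, all connected buyers win. Otherwise list the winners from highest to lowest as $j_1,\dots,j_k$. Since $w(j_m)=k-m$, rule \eqref{eq:rule} gives $h(j_m)<m$.

Let $F$ be the set of winners of either na\"{i}ve mechanism. Each member of $F$ can be reached from $s$ within $F$, so $F\subseteq\hat N_{-j}$ for every connected $j\notin F$. We claim that, for each $m$, fewer than $m$ members of $F$ are above $j_m$. Otherwise take the largest $m$ for which this fails. As $h(j_m)<m$, we must have $j_m\in F$. Then at least $m+1$ members of $F$ are at or above $j_m$. So $m+1\le k$ and the claim fails for $m+1$, a contradiction. Hence the $m$-th highest bid in $F$ is at most the bid of $j_m$, and summing proves domination.

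In Example~\ref{ex:main}, for any $k\ge2$, both na\"{i}ve mechanisms serve $i_1$ in place of $i_4$. With $k=1$ on the same four buyers, the bid-ordered mechanism serves $i_4$ and they do not. In both cases their surplus is strictly smaller.
\end{proof}

\subsection{Worst-Case Efficiency Loss}

A reserve price $\rho$ is imposed by adding the condition $v'_i\ge\rho$ to \eqref{eq:rule}. This gives up non-wastefulness. Theorems~\ref{thm:basic} and~\ref{thm:sp} keep their proofs, because each buyer shown to win in the two lemmas bids at least as much as some winning bid.

\begin{proposition}
If all values lie in $[0,\bar v]$, the surplus of the bid-ordered mechanism with reserve price $\rho=\bar v/2$ is within $k\bar v/2$ of the best feasible surplus.
\end{proposition}

\begin{proof}
If every connected loser has value less than $\rho$, the loss is at most $k\rho$. Otherwise the highest connected loser violates \eqref{eq:rule}, so $k$ units are sold, as in Theorem~\ref{thm:nw}. Each winner has value at least $\rho$, so the loss is at most $k(\bar v-\rho)$.
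\end{proof}

\section{Revenue Analysis}

We return to the mechanism without a reserve price.

\begin{proposition}
The bid-ordered mechanism dominates ND-VCG and FCFS-F in revenue, and neither of them dominates it.
\end{proposition}

\begin{proof}
FCFS-F earns nothing, and neither does ND-VCG if $|r_s|\le k$. If $|r_s|>k$, the bid-ordered mechanism sells $k$ units. By Proposition~\ref{prop:bounded}, every winning bid of $i$, and hence her payment, is at least
\[
v^*(\hat N_{-i},k)\ge v^*(r_s\setminus\{i\},k)\ge v^*(r_s,k+1).
\]
The last term is the price in ND-VCG.

In Example~\ref{ex:main}, for any $k\ge2$, the revenue is positive while both na\"{i}ve mechanisms earn nothing. With $k=1$ on the same four buyers, $i_4$ pays $3$ while they earn at most $1$.
\end{proof}

\section{Incentive Analysis}\label{sec:inc}

Under the na\"{i}ve mechanisms, a buyer loses nothing by informing nobody. Here she can lose.

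\begin{proposition}
For every $k\ge2$, there is an instance in which reporting $(v_i,\emptyset)$ is strictly worse for some buyer $i$ than truth-telling under the bid-ordered mechanism.
\end{proposition}

\begin{proof}
In Example~\ref{ex:main}, let $i_3$ hide $i_2$. Then $h(i_1)=k-1$, so $i_1$ wins. Now $w(i_3)+h(i_3)=1+(k-1)=k$, so $i_3$ loses. Her utility falls from $2$ to $0$.
\end{proof}

\section{Conclusions}

The distance-based mechanism is not strategy-proof for $k\ge2$, but the existence theorem it was meant to establish is true. Visiting the buyers in the order of their bids reduces the history of the auction to a single counter, and the guarantees follow by counting. We have not examined whether the results of \citet{kawasaki2020} on the seller's choice of direct buyers, including NP-completeness, carry over. Buyers who demand several units are another open direction for this approach.

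\appendix

\section{Discussion on Distance-Based Mechanism}\label{app:distance}

The distance-based mechanism visits the connected buyers in ascending order of distance from $s$, with fixed tie-breaking. If $W$ is the set of winners so far, buyer $i$ faces the price
\begin{equation}\label{eq:price}
p_i=v^*(\hat N_{-i}\setminus W,\;k-|W|),
\end{equation}
taken to be $\infty$ when $|W|=k$. She wins and pays $p_i$ if $v'_i\ge p_i$, and otherwise pays nothing.

Theorems~1 and~2 of \citet{kawasaki2020} are correct. The first is immediate from this description. For the second, our argument replaces their induction. If some connected buyer loses, let $i$ be one with the largest bid. Since $p_i>v'_i$, at least $k-|W|$ connected buyers outside $W$ bid more than $i$. All of them win, so $k$ units are sold.

Their Theorem~3 fails in a strong sense. The next statement also answers, negatively, the question of \citet[Section~3.2]{guo2025} whether revising only the payments is enough.

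\begin{proposition}
For every $k\ge2$, no payment rule makes the distance-based allocation strategy-proof on all networks.
\end{proposition}

\begin{proof}
Let $k=2$. Take buyers $i_1,\dots,i_6$ with values $1,0,3,1,V,2$, where $V\ge4$, on the paths
\[
s\to i_1\to i_3,\qquad s\to i_2\to i_4\to i_5\to i_6 .
\]
Place the buyers so that the fixed tie-breaking visits them in the order of their indices. If all buyers other than $i_5$ are truthful, the prices \eqref{eq:price} are as follows, with winners starred.
\[
\begin{array}{c|ccccc}
\text{report of }i_5 & i_1&i_2&i_3&i_4&i_5\\ \hline
(V,\{i_6\}) & 2&1&2^{\star}&1^{\star}&\infty\\
(4,\emptyset) & 1^{\star}&3&4&3&3^{\star}
\end{array}
\]
So $i_5$ loses with every report $(V,\{i_6\})$, $V\ge4$. Strategy-proofness forces all these reports to carry the same payment $t$. The report $(4,\emptyset)$ wins, with some payment $t'$ independent of $V$. For large $V$ we have $V-t'>-t$, so she gains by making it.

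For $k>2$, add $k-2$ direct buyers with value $5$ and no followers, placed so that they are visited first. Each is outbid by at most one buyer and sees at least three units left, so each wins. The run then continues as above.
\end{proof}

This example contains a tie, but excluding ties does not rescue the theorem. Take $k=4$ and the known counterexample \citep{takanashi2019,guo2022}, with values perturbed to be distinct. Naming buyers by their values, its edges are $s\to3$, $s\to1\to2\to6$ and $2\to5\to7\to4$, and the visiting order is $3,1,2,6,5,7,4$. The winners are $1,2,6,5$. If buyer $7$ hides buyer $4$, they are $3,1,2,7$, and buyer $7$ pays only $6$.

\section{Explicit Prices for Section 3}\label{app:price}

In the distance-based mechanism, $W\subseteq\hat N_{-i}$ always holds, because the descendants of $i$ are visited after $i$. The following formula is therefore \eqref{eq:price} in the new order. It gives all payments from a single run.

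\begin{proposition}
Let $i$ win in the bid-ordered mechanism, and let $W$ be the set of winners in $\hat N_{-i}$ below $i$. Then $i$ pays $v^*(\hat N_{-i}\setminus W,\,k-|W|)$.
\end{proposition}

\begin{proof}
Omitting the descendants of $i$ from $w(i)$ never changes the outcome of her test \eqref{eq:rule}: if there is one to omit, she passes anyway, by Lemma~\ref{lem:desc}. So she wins exactly when fewer than $k$ members of $\hat N_{-i}$ are above her or are winners below her.

Let $i$ lower her bid to $b\le v'_i$. The buyers who remain below her keep their counts and outcomes. Each member of $W$ is then either above her or still a winner below her, and no other member of $\hat N_{-i}$ wins below her. Thus she wins exactly when fewer than $k-|W|$ members of $\hat N_{-i}\setminus W$ are above her. The infimum of such $b$ is the stated price.
\end{proof}

\section{Omitted Examples for Section 1}\label{app:others}

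Both examples have $k=2$.

DNA-MU-R visits the buyers by distance and, while units remain, serves $i$ if $v'_i\ge v^*(\hat N_{-i},k)$. Name buyers by their values, and take the paths $s\to10$ and $s\to1\to2\to20\to21$. Buyer $10$ fails the test, while buyers $1$ and $2$ pass it. The surplus is $3$, whereas both na\"{i}ve mechanisms achieve $11$.

When there are at most $k$ direct buyers, MUDAN chooses its first winner among them. Take two direct buyers with values $1$ and $2$, each with two followers of her own whose values exceed $2$. Whichever direct buyer wins first is outbid by both followers of the other, so bounded efficiency fails.

\end{document}
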